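# A Cube-Root Law for Concise Explanations under Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how $\ell_\infty$-adversarial training with a small budget $\varepsilon$ changes the explanations of a model of unlimited capacity. For the logistic loss and a generic smooth distribution on the torus, the optimal robust model *hard-thresholds* the saliency map of the Bayes logit $f_0$. Outside a set of probability $o(\varepsilon^{1/3})$, its $i$th entry is exactly zero if and only if
$$|\partial_i f_0|^3<6\varepsilon\,(\partial_i^2f_0)^2 .$$
Each feature therefore receives zero attribution with probability of order $\varepsilon^{1/3}$, at a cost of order $\varepsilon^{5/3}$ in natural risk. In dimension at least five, the average Gini index increases by order $\varepsilon^{2/3}$, both for saliency maps and for Integrated Gradients (IG) with a baseline at distance $O(\varepsilon^{1/3})$. We find the leading constants in all three laws, without assuming that any feature is weak or independent of the others. For IG with a fixed baseline, we show that the Gini index can instead decrease.

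## 1. Introduction

Robust networks tend to have sparse explanations. Two kinds of argument have been offered for this.

**Weak Features:** Chalasani et al. (2020) showed that, in a 1-layer model, adversarial SGD shrinks the weights of a conditionally independent group of features whose association with the label is below $\varepsilon$. Their experiments measure sparseness by the Gini index. The advantage over weight regularization was largest in deep networks, which their theory does not cover.

**Gradient Penalties:** Adversarial training is closely related to penalizing the $\ell_1$-norm of the input gradient. Lunk et al. (2026) made this precise for a variant of adversarial training of two-layer networks. A smaller $\ell_1$-norm, however, implies neither exact zeros nor a larger Gini index, which is scale invariant.

An expressive model can ignore a feature at some inputs and use it at others. This suggests a question with no counterpart for linear models:

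> At which inputs does the optimal robust model ignore a given feature, and how much more concise do its explanations become?

We answer it to leading order in $\varepsilon$.

*Location of the Zeros:* Theorem 3.1 gives the threshold displayed in the abstract. It depends on the curvature of the Bayes logit along the feature, and not on the density of the inputs.

*Increase of the Gini Index:* Theorem 4.1 shows that the average Gini index increases by $(\Gamma+o(1))\varepsilon^{2/3}$, with an explicit $\Gamma$ that is always positive.

*Role of the Baseline:* Theorem 5.1 shows that the conclusion can fail for IG with a fixed baseline.

## 2. Setup and Assumptions

Inputs lie in $\mathbb T=\mathbb R^d/\mathbb Z^d$, which removes boundary effects, and labels are $y\in\{\pm1\}$. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for vector norms and $\|\cdot\|_2$ for the norm of $L^2(\mathbb T)$.

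**Assumption DATA-SMOOTH.** The joint densities $p_\pm(x)$ of $(x,y=\pm1)$ are smooth and positive.

Put
$$p=p_++p_-,\qquad \rho=\frac{p_+p_-}{p},\qquad f_0=\log\frac{p_+}{p_-},\qquad F=\nabla f_0,\qquad H=\nabla^2f_0,$$
and let $H_i=\nabla F_i$ be the $i$th column of $H$. With $g(t)=\log(1+e^t)$, the adversarial risk is
$$R_\varepsilon(f)=\mathbb E\max_{|\delta|_\infty\le\varepsilon}g\big(-yf(x+\delta)\big).$$
The natural risk $R_0$ is minimized by $f_0$.

By *robust models* $f_\varepsilon$ we mean any minimizers of $R_\varepsilon$ over all continuous functions, chosen with Lipschitz constants bounded as $\varepsilon\to0$. They exist by Lemma A.1. Any two minimizers agree outside a set of volume $O(\varepsilon^{5/3})$ by Lemma C.1. Our conclusions about the zeros and the Gini index of saliency maps therefore hold for every almost everywhere differentiable minimizer.

The Gini index of the absolute values of $\xi\in\mathbb R^d$ (Hurley and Rickard, 2009) is
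$$G(\xi)=\frac{1}{d\,|\xi|_1}\sum_{j<k}\big||\xi_j|-|\xi_k|\big|,\qquad G(0)=0 .$$
It is smooth off the hyperplanes $\lambda\cdot\xi=0$, where $\lambda\in\Lambda=\{e_j\}\cup\{e_j\pm e_k:j<k\}$. Let $\Sigma_\lambda=\{x:\lambda\cdot F(x)=0\}$ and $\Sigma_i=\Sigma_{e_i}$.

**Assumption DATA-GEN.** The matrix $H$ is invertible wherever $F=0$. For each $\lambda\in\Lambda$, $H\lambda\ne0$ on $\Sigma_\lambda$. The compact set
$$K=\bigcup_{\lambda\ne\lambda'}(\Sigma_\lambda\cap\Sigma_{\lambda'})\ \cup\ \bigcup_i\big(\Sigma_i\cap\{H_{ii}=0\}\big)$$
has zero $(d-1)$-dimensional measure.

By Thom's jet transversality theorem, this holds on an open dense set of smooth $f_0$. Each $\Sigma_i$ is then a smooth hypersurface. It is nonempty because $f_0$ has a maximum on every coordinate circle. With $dS$ denoting surface measure, set
$$\eta=\varepsilon^{1/3},\qquad \tau_i=(6H_{ii}^2)^{1/3},\qquad B_i=\{|F_i|<\eta\tau_i\},\qquad dS_i=\frac{dS}{|H_i|}\ \text{ on }\Sigma_i .$$
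All asymptotics are for $\varepsilon\to0$ with the distribution fixed.

## 3. Analysis of the Optimal Robust Model

**Theorem 3.1 (Adversarial Training Hard-Thresholds the Saliency Map).** Under DATA-SMOOTH and DATA-GEN, robust models have the following properties.

1. The symmetric difference of $\{\partial_if_\varepsilon=0\}$ and $B_i$ has volume $o(\varepsilon^{1/3})$. In particular,
$$\Pr[\partial_if_\varepsilon(x)=0]=2\varepsilon^{1/3}\int_{\Sigma_i}\tau_i\,p\,dS_i+o(\varepsilon^{1/3}).$$
2. We have $\|\nabla f_\varepsilon-F\|_2=O(\sqrt\varepsilon)$. For every compact $\Omega\subset\mathbb T\setminus K$,
$$\nabla f_\varepsilon=F-\sum_i\mathbf 1_{B_i}\frac{F_i}{H_{ii}}H_i+o(\sqrt\varepsilon)\quad\text{in }L^2(\Omega).$$
3. The cost in natural risk is
$$R_0(f_\varepsilon)-R_0(f_0)=\frac45\,\varepsilon^{5/3}\sum_i\int_{\Sigma_i}\tau_i^2\,\rho\,dS_i+o(\varepsilon^{5/3}).$$

The proof is in Sections A–C of the Supplement. Part 2 says that small entries are deleted while those outside the bands are not shrunk at this scale.

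A one-dimensional calculation explains the cube root. Suppose a robust model replaces a peak of $f_0$ by a plateau of half-width $\ell$. The adversary moves negative examples onto the plateau and positive examples off it, at both ends. The plateau is at its optimal height when the area cut from the peak is about $4\varepsilon$. For a parabola this reads $\frac23|H_{ii}|\ell^3=4\varepsilon$, so the slope at the edge of the plateau is $|H_{ii}|\ell=\eta\tau_i$.

In higher dimensions the adversary couples different coordinate lines, the bands $B_i$ cross, and the minimizer is only known to be Lipschitz. The main step is an upper bound on the gradient energy that the predicted plateaus attain *with the same constant*. No energy is left for other oscillations. The adversary then acts almost separately on most lines, and a conservation argument on those lines gives exact zeros.

## 4. Sparseness of Saliency Maps and Integrated Gradients

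For a baseline $u$, the IG vector of the logit $f$ (Sundararajan et al., 2017) is
$$\mathrm{IG}^f(x,u)=(x-u)\odot\int_0^1\nabla f\big(u+t(x-u)\big)\,dt,$$
where $f$ is viewed as a periodic function on $\mathbb R^d$. Fix $v\in\{\pm1\}^d$. For $r>0$, the average sparseness improvement is
$$dG(\varepsilon,r)=\mathbb E\,G\big(\mathrm{IG}^{f_\varepsilon}(x,x-rv)\big)-\mathbb E\,G\big(\mathrm{IG}^{f_0}(x,x-rv)\big).$$
For $r=0$ we use saliency maps: $dG(\varepsilon,0)=\mathbb E\,G(\nabla f_\varepsilon)-\mathbb E\,G(F)$. Define
$$\Phi(\tau,h)=\begin{cases}\tau^2-h^2/3,&0\le h\le\tau,\\ 2\tau^3/(3h),&h>\tau.\end{cases}$$

**Theorem 4.1 (Gini Improvement).** Assume DATA-SMOOTH, DATA-GEN and $d\ge5$. If $r/\varepsilon^{1/3}\to\theta\in[0,\infty)$, then $dG(\varepsilon,r)=(\Gamma+o(1))\,\varepsilon^{2/3}$, where
$$\Gamma=\sum_i\int_{\Sigma_i}\frac{1-\frac1d+G(F)}{|F|_1}\;\Phi\Big(\tau_i,\ \frac\theta2|v\cdot H_i|\Big)\,p\,dS_i\ \in(0,\infty).$$

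The proof is in Section D. For saliency maps, and for baselines at distance $\varepsilon$, we have $\theta=0$ and $\Phi=\tau_i^2$.

If $\mathcal E$ denotes excess natural risk, the improvement is thus of order $\mathcal E^{2/5}$. This rate requires capacity. In a fixed finite-dimensional linear space of $C^1$ functions containing $f_0$, convexity and equivalence of norms give $\mathcal E\ge c\min(1,\|f-f_0\|_{C^1}^2)$. By (D.1) below, the Gini improvement of the saliency map is then $O(\mathcal E^{1/2})$, whichever regularizer is used to select $f$.

## 5. A Fixed Baseline Can Reverse the Effect

With a fixed baseline, flattening the model near that one point changes the attributions of every input. This can make them less sparse.

**Theorem 5.1 (Failure for a Fixed Baseline).** For every $d\ge3$ there are a distribution satisfying DATA-SMOOTH and DATA-GEN, robust models $f_\varepsilon$, a baseline $u$ and a constant $c>0$ such that
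$$\mathbb E\,G\big(\mathrm{IG}^{f_\varepsilon}(x,u)\big)-\mathbb E\,G\big(\mathrm{IG}^{f_0}(x,u)\big)=-(c+o(1))\,\varepsilon^{2/3}.$$

The example, given in Section E, has conditionally independent features.

## 6. Related Work

The question and the measure of sparseness come from Chalasani et al. (2020). The closest later work is by Lunk et al. (2026). They prove subsequential $L^1$ convergence of two-layer networks, trained with an adversarial total variation penalty, to a Bayes classifier minimizing a gradient norm plus a Barron seminorm. Their theorem covers finite samples and finite width, which ours do not. It gives no count of zero attributions and no comparison of Gini indices.

Bungert, García Trillos and Murray (2023) wrote adversarial classification as nonlocal perimeter regularization. Morris, Murray and Stinson (2026) proved Hausdorff rates $O(\sqrt\varepsilon)$ and $O(\varepsilon)$ for the resulting decision regions. Such rates do not control gradients. Existence and duality for adversarial surrogate risks are due to Frank and Niles-Weed (2024). We derive the smooth periodic version that we need in Section A.

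Plateaus are familiar in total variation denoising as *staircasing* (Ring, 2000; Jalalzai, 2014; Łasica, Moll and Mucha, 2017). The one-dimensional area rule in Section 3 is the standard one from that subject. Our energy bound starts from a quadratic form of the five gradients inequality of De Philippis et al. (2016). We also use displacement convexity (McCann, 1997; Agueh, 2005).

## 7. Conclusion

For generic smooth data, a small $\ell_\infty$ budget deletes each feature from the saliency map on a band of width of order $\varepsilon^{1/3}$. This makes local explanations strictly more concise on average, even when every feature is strongly predictive. The results concern population minimizers for binary classification in fixed dimension. They do not show that SGD on a finite network finds these minimizers.

## References

- M. Agueh. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations*, 2005. arXiv:math/0309410.
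- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- P. Chalasani, J. Chen, A. Roy Chowdhury, S. Jha, X. Wu. Concise explanations of neural networks using adversarial training. *ICML*, 2020.
- G. De Philippis, A. Mészáros, F. Santambrogio, B. Velichkov. BV estimates in optimal transportation and applications. *Arch. Ration. Mech. Anal.*, 2016.
- N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. *JMLR*, 2024.
- N. Hurley, S. Rickard. Comparing measures of sparsity. *IEEE Trans. Inf. Theory*, 2009.
- K. Jalalzai. Some remarks on the staircasing phenomenon in total-variation based image denoising. arXiv:1402.0091, 2014.
- M. Łasica, S. Moll, P. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM J. Imaging Sci.*, 2017.
- Y. Lunk, A. Y. Krasnopolsky, D. Garreau, L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.
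- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
- W. Ring. Structural properties of solutions to total variation regularization problems. *ESAIM: M2AN*, 2000.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

# Supplement

Throughout, $\varepsilon<1/8$, $\sigma=g'$ is the logistic function, $Q(x,a)$ is the closed $\ell_\infty$-ball of radius $a$, and $U^h=U(\cdot+h)$.

## A. Optimality Conditions

**Lemma A.1.** There are functions $U,V$, bounded and Lipschitz uniformly in $\varepsilon$, with the following properties.

1. $U(x)=\max_{Q(x,2\varepsilon)}V$ for every $x$.
2. The densities $\mu=p_-\sigma(U)$ and $\nu=p_+\sigma(-V)$ have a coupling $\gamma$ supported on pairs with $|x-x'|_\infty\le2\varepsilon$. On the support of any such coupling, $U(x)=V(x')$.
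3. Robust models exist. Every minimizer $f$ of $R_\varepsilon$ satisfies $\max_{Q(x,\varepsilon)}f=U(x)$ and $\min_{Q(x,\varepsilon)}f=V(x)$.

*Proof.* Call a bounded pair $(U,V)$ admissible if $V(x')\le U(x)$ for almost every pair with $|x-x'|_\infty\le2\varepsilon$. This implies $V\le U$ almost everywhere. We minimize
$$J(U,V)=\int p_-\,g(U)+p_+\,g(-V)$$
over admissible pairs. Let $M_0=\max|f_0|$. Since $p_-\sigma(t)-p_+\sigma(-t)$ has the sign of $t-f_0$, truncation to $[-M_0,M_0]$ does not increase $J$. Weak compactness and strict convexity give a unique minimizer, and it satisfies
$$\int\mu\,(U'-U)\ge\int\nu\,(V'-V)\quad\text{for all admissible }(U',V').\tag{A.1}$$

Fix $L>\max_\pm\sup|\nabla\log p_\pm|/\sigma(-M_0)$. Put $\alpha=(U^h-U-L|h|)_+$ and $\beta=(V^h-V-L|h|)_+$. Maxima and minima of admissible pairs are admissible, so $(U+\alpha,V+\beta)$ and $(U^h-\alpha,V^h-\beta)$ are admissible. Adding (A.1) and its translate gives
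$$\int(\mu-\mu^h)\alpha+\int(\nu^h-\nu)\beta\ge0 .$$
By the choice of $L$, we have $\mu^h>\mu$ where $\alpha>0$, and $\nu^h<\nu$ where $\beta>0$. Hence $\alpha=\beta=0$, so $U$ and $V$ are $L$-Lipschitz.

Adding constants in (A.1) gives $\int\mu=\int\nu$, and scaling gives $\int\mu U=\int\nu V$. For a closed set $B$ with closed $2\varepsilon$-neighborhood $B'$, adding $(\mathbf 1_{B'},\mathbf 1_B)$ gives $\nu(B)\le\mu(B')$. For measures of equal mass, these inequalities are equivalent to the existence of the required coupling (Strassen, 1965).

The nonnegative continuous function $U(x)-V(x')$ has $\gamma$-integral zero, which proves part 2. Since $\mu>0$, every $x$ occurs in a pair of the compact support of $\gamma$. This proves part 1.

Finally, $R_\varepsilon(f)=J(\max_{Q(\cdot,\varepsilon)}f,\ \min_{Q(\cdot,\varepsilon)}f)$, and this pair is admissible. The $L$-Lipschitz function $f=\min_{Q(\cdot,\varepsilon)}U$ has $R_\varepsilon(f)\le J(U,V)$. Uniqueness of $(U,V)$ proves part 3. ∎

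Write $x'=x+2\varepsilon z$ with $|z|_\infty\le1$, and let $w=U-f_0$. Then $V\le f_\varepsilon\le U\le V+O(\varepsilon)$, and
$$\mu,\nu=\rho+O(|w|+\varepsilon),\qquad \mu-\nu=p\big(\sigma(U)-\sigma(f_0)\big)+O(\varepsilon)=\rho w+O(w^2+\varepsilon).\tag{A.2}$$
For a pair in the support of $\gamma$, the function $U(x+h)-V(x'+h)$ is minimized at $h=0$, and $x$ minimizes $U$ on $Q(x',2\varepsilon)$. Both marginals have densities, so $\gamma$-almost everywhere
$$\nabla U(x)=\nabla V(x'),\qquad z_j=\operatorname{sgn}\partial_jU(x)\ \text{ whenever }\partial_jU(x)\ne0.\tag{A.3}$$

## B. The Profile Inside the Bands

For a function $\psi(x,s)$ on $\mathbb T\times\mathbb R$, write
$$[\psi]_i(x)=\psi\big(x,F_i(x)/\eta\big),\qquad\langle\psi\rangle_i=\int_{\Sigma_i}\int_{\mathbb R}\psi\,ds\ \rho\,dS_i .$$
Suppose $\psi$ is bounded, vanishes for large $|s|$, and is continuous at almost every point of $\Sigma_i\times\mathbb R$. The coarea formula gives
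$$\eta^{-1}\int\rho\,[\psi]_i\longrightarrow\langle\psi\rangle_i.\tag{B.1}$$
For fixed $M$, the layers $\{|F_i|\le M\eta\}$ with different indices overlap in volume $o(\eta)$, because $K$ is null. Cross terms between different layers therefore vanish in such limits.

### B.1. A sharp bound on the gradient energy

**Lemma B.1.** We have $w\to0$ uniformly, and
$$\int\rho|\nabla w|^2\le(4+o(1))\,\varepsilon\sum_i\int_{\Sigma_i}|H_i|^2\rho\,dS_i .$$

*Proof.* Integrating $U(x\pm h)-U(x)\ge V(x'\pm h)-V(x')$ against $\gamma$ gives
$$\int\mu\,(U^h+U^{-h}-2U)\ge\int\nu\,(V^h+V^{-h}-2V).$$
Equivalently, $\int(\mu^h-\mu)(U^h-U)\le\int(\nu^h-\nu)(V^h-V)$. Divide by $|h|^2$, let $h\to0$ along each axis, and sum. This yields $\int\nabla\mu\cdot\nabla U\le\int\nabla\nu\cdot\nabla V$.

By (A.3), this says $\int\nabla U(x)\cdot D\,d\gamma\le0$, where
$$D=\nabla\log\mu(x)-\nabla\log\nu(x')=\nabla w(x)+O(\varepsilon).$$
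The last equality uses $\sigma(-U(x))+\sigma(V(x'))=1$. Thus
$$\int\mu|\nabla w|^2\le-\int F(x)\cdot D\,d\gamma+O(\varepsilon\|\nabla w\|_2).$$
Integration by parts and Taylor expansion give
$$\begin{aligned}-\int F(x)\cdot D\,d\gamma&=\int(\mu-\nu)\Delta f_0-\int\big(F(x')-F(x)\big)\cdot\nabla\log\nu(x')\,d\gamma\\&=-2\varepsilon\int z\cdot\big(\nabla\Delta f_0(x)+H(x)\nabla\log\nu(x')\big)\,d\gamma+O(\varepsilon^2).\end{aligned}\tag{B.2}$$
The integrand is bounded, so $\|\nabla w\|_2^2=O(\varepsilon)$. The functions $w$ are uniformly bounded and Lipschitz, and every uniform limit point is constant. That constant is zero by (A.2) and $\int\mu=\int\nu$. Hence $w\to0$ uniformly.

Now (A.3) shows that $z_i-\operatorname{sgn}F_i(x)$ and $\nabla\log\nu(x')-\nabla\log\rho(x)$ tend to zero in $\gamma$-measure. So (B.2), divided by $\varepsilon$, tends to
$$-2\sum_i\int\operatorname{sgn}(F_i)\operatorname{div}(\rho H_i)=4\sum_i\int_{\Sigma_i}\rho|H_i|\,dS .$$
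Since $\mu\to\rho$ uniformly, the lemma follows. ∎

### B.2. Convergence of the profile

Define $W_i(x,s)=(\tau_i^2-s^2)_+/(2H_{ii})$, with $W_i=0$ where $H_{ii}=0$. This function is continuous. Let $\zeta(t)=(3t-t^3)/2$ for $|t|\le1$, and $\zeta(t)=\operatorname{sgn}t$ otherwise.

**Lemma B.2.** $\big\|w-\eta^2\sum_i[W_i]_i\big\|_2=o(\eta^{5/2})$.

*Proof.* Fix $\kappa\in(0,1]$. In this proof $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa$, but $C$ does not. Put
$$\tilde\tau_i=(6H_{ii}^2+\kappa)^{1/3},\qquad Z_i=\zeta\Big(\frac{F_i}{\eta\tilde\tau_i}\Big),\qquad\tilde W_i=\frac{3H_{ii}(\tilde\tau_i^2-s^2)_+}{\tilde\tau_i^3},$$
and let $\varphi=\eta^2\sum_i[\tilde W_i]_i$ and $\tilde f=f_0+\varphi$. Direct differentiation gives
$$2\varepsilon\operatorname{div}Z=\varphi+O(\varepsilon),\qquad|\nabla Z|=O(1/\eta),\qquad|\nabla\varphi|=O(\eta).$$
Also $\int|\varphi|=O(\varepsilon)$ and $\|\varphi\|_2=O(\eta^{5/2})$. Since $U(x)=V(x')$ under $\gamma$,
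$$\int(\mu-\nu)(w-\varphi)=\int\big(\tilde f(x')-\tilde f(x)\big)d\gamma-\int\nu\,(U-V).\tag{B.3}$$
Write $\mathrm{err}$ for any term that is $O(\varepsilon^2+\varepsilon\|w\|_2)$.

The function $\tilde f$ is uniformly Lipschitz. Its second derivatives are $O(1)$ away from the hypersurfaces $|F_i|=\eta\tilde\tau_i$, whose $2\varepsilon$-neighborhoods have volume $O(\varepsilon)$. With (A.2), the first term on the right of (B.3) is therefore at most $2\varepsilon\int\rho|\nabla\tilde f|_1+\mathrm{err}$.

For the second term, use $V(x)\le U(x-2\varepsilon Z(x))$. For small $\varepsilon$ the map $x\mapsto x-2\varepsilon Z(x)$ is a diffeomorphism, and it sends $\rho$ to the density $\rho(1+\varphi)+O(\varepsilon)$. Replacing $\nu$ by $\rho$ and splitting $U=f_0+w$ gives
$$\int\nu\,(U-V)\ge2\varepsilon\int\rho\,Z\cdot F-\int\rho\varphi w+\mathrm{err}.$$
Integration by parts gives $\int\rho\varphi^2=-2\varepsilon\int\rho\,Z\cdot\nabla\varphi+O(\varepsilon^2)$. Combining these three estimates,
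$$\int(\mu-\nu-\rho\varphi)(w-\varphi)\le2\varepsilon\sum_i\int\rho\big(|\partial_i\tilde f|-Z_i\partial_i\tilde f\big)+\mathrm{err}.\tag{B.4}$$

The $i$th integrand vanishes unless $|F_i|=O(\eta)$, and then it is $O(\eta)$. Overlaps with the other layers thus contribute $o(\eta^2)$. Away from those layers it vanishes for $|F_i|\ge\eta\tilde\tau_i$, while for $|F_i|<\eta\tilde\tau_i$ we have $\partial_i\tilde f=\kappa F_i/\tilde\tau_i^3+O(\eta^2)$. By (B.1), the $i$th integral is at most
$$\eta^2\int_{\Sigma_i}\frac{2\kappa}{\tilde\tau_i}\,\rho\,dS_i+o(\eta^2)\le\big(C\kappa^{2/3}+o(1)\big)\eta^2 .$$

Let $X=\eta^{-5/2}\|w-\varphi\|_2$. By (A.2) and $w\to0$ uniformly, (B.4) implies $X^2\le C\kappa^{2/3}+o(1)(1+X)^2$. Hence $\limsup X^2\le C\kappa^{2/3}$. As $\kappa\to0$, $\tilde W_i\to W_i$ uniformly, with uniformly bounded support in $s$. This proves the lemma. ∎

Let $P_i=H_i\,\partial_sW_i=-(s/H_{ii})\mathbf 1_{|s|<\tau_i}H_i$.

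**Lemma B.3.** Let $\Psi_i(x,s)$ be smooth compactly supported vector fields, and put $\Psi=\eta\sum_i[\Psi_i]_i$. Then
$$\limsup\ \varepsilon^{-1}\int\rho\,|\nabla w-\Psi|^2\le\sum_i\big\langle|P_i-\Psi_i|^2\big\rangle_i .$$
In particular, $\operatorname{vol}\{|\nabla w|\ge c\}=o(\varepsilon)$ for every $c>0$.

*Proof.* We have $\int|P_i|^2ds=\frac23\tau_i^3|H_i|^2/H_{ii}^2=4|H_i|^2$ almost everywhere on $\Sigma_i$. So Lemma B.1 says exactly that
$$\limsup\ \varepsilon^{-1}\int\rho|\nabla w|^2\le\sum_i\langle|P_i|^2\rangle_i .$$
Lemma B.2 and (B.1) give
$$\varepsilon^{-1}\int\rho\,\nabla w\cdot\Psi=-\varepsilon^{-1}\int w\operatorname{div}(\rho\Psi)\longrightarrow-\sum_i\langle W_iH_i\cdot\partial_s\Psi_i\rangle_i=\sum_i\langle P_i\cdot\Psi_i\rangle_i .$$
Also $\varepsilon^{-1}\int\rho|\Psi|^2\to\sum_i\langle|\Psi_i|^2\rangle_i$. Expanding the square proves the inequality. Its right side can be made arbitrarily small, and $|\Psi|=O(\eta)$. Chebyshev's inequality gives the last assertion. ∎

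## C. Proof of Theorem 3.1

### C.1. From worst-case values to the model

Write $\operatorname{Ent}(m)=\int m\log m$. We use displacement convexity in the following form (McCann, 1997, for quadratic cost; Agueh, 2005, Section 2.3 and Proposition 4.1 of the arXiv version).

> Let $c$ be strictly convex on $\mathbb R^d$, with $c$ and its Legendre transform of class $C^2$. Let $\mu,\nu$ be bounded, compactly supported densities of equal mass. Under the coupling minimizing $\int c(x'-x)$, the midpoint $(x+x')/2$ has a density $m$ with $\operatorname{Ent}(m)\le\frac12\operatorname{Ent}(\mu)+\frac12\operatorname{Ent}(\nu)$.

**Lemma C.1.** The coupling $\gamma$ can be chosen so that $x+\varepsilon z$ has a density $m$ with $\operatorname{vol}\{m<\rho/2\}=O(\eta^5)$. All minimizers of $R_\varepsilon$ agree on the support of $m$.

*Proof.* Lift $\gamma$ periodically to $\mathbb R^d$ and keep the pairs with $x\in[0,n)^d$. The marginals are bounded. Outside a set of volume $O(n^{d-1})$ they equal the restrictions of $\mu,\nu$ to that cube. Recouple them optimally for
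$$c_n(a)=|a|^2+n\sum_j(|a_j|-2\varepsilon)_+^4 .$$
The total cost is $O(n^d)$. Project to the torus, recording displacements, and divide by $n^d$.

The result couples $\mu$ and $\nu$. Before projection its midpoints lie in $(n+2)^d$ unit cells, so Jensen's inequality bounds its midpoint entropy by $\frac12\operatorname{Ent}(\mu)+\frac12\operatorname{Ent}(\nu)+o(1)$ as $n\to\infty$. The displacements are tight, and in any weak limit they have $\ell_\infty$-norm at most $2\varepsilon$. Take this limit as $\gamma$. Lower semicontinuity preserves the entropy bound.

Let $\mathrm{KL}(m)=\int\big(m\log(m/\rho)-m+\rho\big)$. Smoothness of $\log\rho$ gives $\int m\log\rho=\frac12\int(\mu+\nu)\log\rho+O(\varepsilon^2)$. Therefore
$$\mathrm{KL}(m)\le\tfrac12\mathrm{KL}(\mu)+\tfrac12\mathrm{KL}(\nu)+O(\varepsilon^2)=O(\|w\|_2^2+\varepsilon^2)=O(\eta^5).$$
The integrand of $\mathrm{KL}(m)$ is nonnegative, and is bounded away from zero on $\{m<\rho/2\}$. This gives the volume bound. Finally, on the support of $\gamma$ every minimizer satisfies $V(x')\le f(x+\varepsilon z)\le U(x)=V(x')$. ∎

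*Proof of part 2.* For pairs in the support of $\gamma$ we have $f_\varepsilon(x+\varepsilon z+h)\le U(x+h)$, with equality at $h=0$. Thus $\nabla f_\varepsilon(x+\varepsilon z)=\nabla U(x)$ for $\gamma$-almost every pair. For $\Psi$ as in Lemma B.3, the field $F+\Psi$ is uniformly Lipschitz. Splitting according to whether $m\ge\rho/2$ gives
$$\|\nabla f_\varepsilon-F-\Psi\|_2^2\le C\int\mu|\nabla w-\Psi|^2+O(\eta^5),$$
with $C$ independent of $\Psi$. Taking $\Psi=0$ proves the global bound.

Near $\Sigma_i$ and away from $K$, the field $P_i$ is bounded. So (B.1) applies to $|P_i-\Psi_i|^2$ multiplied by a cutoff that equals one on $\Omega$ and vanishes near $K$. Letting $\Psi_i\to P_i$ in $L^2(\Sigma_i\times\mathbb R)$ shows that $\nabla f_\varepsilon-F-\eta\sum_i[P_i]_i=o(\sqrt\varepsilon)$ in $L^2(\Omega)$. This is the stated expansion. ∎

*Proof of part 3.* We have $f_\varepsilon-f_0=w+O(\varepsilon)\to0$ uniformly. The excess risk is therefore $(\frac12+o(1))\int\rho(f_\varepsilon-f_0)^2$. Apply Lemma B.2, (B.1) and $\int W_i^2\,ds=\frac85\tau_i^2$. ∎

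### C.2. Exact zeros

*Proof of part 1.* Around a point of $\Sigma_i\setminus K$, choose a small closed box on a neighborhood of which $H_{ii}$ and all $F_j$, $j\ne i$, are nonzero. Choose it so that each of its lines parallel to $e_i$ crosses $\Sigma_i$ once, away from its ends. Write $x=(\bar x,t)$ with $t=x_i$, and let $a=(\operatorname{sgn}F_j)_{j\ne i}$.

**Reduction to lines.** By (A.3) and the last assertion of Lemma B.3, pairs near the box with $\bar x'\ne\bar x+2\varepsilon a$ have $\gamma$-mass $o(\varepsilon)$. Discard them and disintegrate the rest over $\bar x$. For each line we obtain a measure $\pi$ on pairs $(t_1,t_2)$ with $|t_1-t_2|\le2\varepsilon$. Its marginals are at most $\mu(\bar x,\cdot)$ and $\nu(\bar x+2\varepsilon a,\cdot)$.

Fix $M>\max\tau_i$. By Lemma B.2 and Cauchy–Schwarz, the integral of $|w-\eta^2[W_i]_i|$ over the part of the box where $|F_i|\le M\eta$ is $o(\varepsilon)$. Markov's inequality lets us exclude a set of $\bar x$ of measure $o(1)$ so that, uniformly on the remaining lines, both the corresponding line integral and the mass missing from the marginals are $o(\varepsilon)$. Fix such a line.

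**The flux along a line.** Let $t_*$ be its crossing with $\Sigma_i$. Evaluate $\rho,\tau_i,H_{ii}$ there, and set $\ell=\eta\tau_i/|H_{ii}|$. Up to length $o(\eta)$, the line meets $B_i$ in $[t_*-\ell,t_*+\ell]$. Define
$$q(t)=\pi(t_1<t\le t_2)-\pi(t_2<t\le t_1).$$
Each term involves starting points in an interval of length $2\varepsilon$. Hence $|q(t)|\le2\varepsilon\rho+o(\varepsilon)$ for $|t-t_*|\le\ell$.

Increments of $q$ are differences of the two marginals. So (A.2) and integration of $W_i$ give
$$q(t)-q(t_*-\ell)=2\varepsilon\rho\operatorname{sgn}(H_{ii})\Big(\zeta\Big(\frac{t-t_*}{\ell}\Big)+1\Big)+o(\varepsilon).$$
The total change across the interval has size $4\varepsilon\rho+o(\varepsilon)$, the most that the bound on $|q|$ allows. This determines $q(t_*-\ell)$, and
$$q(t)=2\varepsilon\rho\operatorname{sgn}(H_{ii})\,\zeta\Big(\frac{t-t_*}{\ell}\Big)+o(\varepsilon)\qquad(|t-t_*|\le\ell).\tag{C.1}$$

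**A nonzero derivative forces maximal flux.** Fix $\delta\in(0,1)$, and let $I=\{|t-t_*|\le(1-\delta)\ell\}$. Suppose $\partial_iU(\bar x,t_0)>0$ for some $t_0\in I$. For small $h>0$, Lemma A.1 gives a point $x'$ within $2\varepsilon$ of $(\bar x,t_0+h)$ with
$$V(x')=U(\bar x,t_0+h)>U(\bar x,t_0).$$
This point cannot be within $2\varepsilon$ of $(\bar x,t_0)$, so $t_0+2\varepsilon<x'_i\le t_0+2\varepsilon+h$. It follows that $U(\bar x,t)\ge V(x')$ on $[t_0+h,t_0+4\varepsilon]$. As $h$ is arbitrarily small, $U(\bar x,t)>U(\bar x,t_0)$ on $(t_0,t_0+4\varepsilon]$.

Consequently, $\pi$-almost every pair with $t_1\in(t_0,t_0+4\varepsilon]$ has $V(\bar x+2\varepsilon a,t_2)>U(\bar x,t_0)$, which forces $t_2>t_0+2\varepsilon$. All mass starting in $(t_0,t_0+2\varepsilon)$ thus crosses $t_0+2\varepsilon$ to the right, and none crosses to the left. Hence $q(t_0+2\varepsilon)\ge2\varepsilon\rho-o(\varepsilon)$, contradicting (C.1). A negative derivative is excluded symmetrically. The Lipschitz function $U(\bar x,\cdot)$ is therefore a constant $U_*$ on $I$.

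**The model is constant as well.** Let $t\in I$ be at distance at least $3\varepsilon$ from the ends of $I$. The missing mass is $o(\varepsilon)$, so some pair in the support of $\pi$ has $|t_2-t|\le\varepsilon$. Then $t_1\in I$, and
$$U_*=V(\bar x+2\varepsilon a,t_2)\le f_\varepsilon(\bar x+\varepsilon a,t)\le U(\bar x,t)=U_* .$$
So $\partial_if_\varepsilon=0$ along this segment. The shift by $\varepsilon a$ changes the band by volume $O(\varepsilon)$. Finitely many boxes cover all but an arbitrarily small part of $\Sigma_i$, and $\delta$ is arbitrary. Hence $\operatorname{vol}(B_i\setminus\{\partial_if_\varepsilon=0\})=o(\eta)$.

**Zeros outside the band.** By the global bound in part 2, zeros with $|F_i|>M\eta$ occupy volume at most $C\eta/M^2$. In the layer $|F_i|\le M\eta$, a small neighborhood of $K$ occupies an arbitrarily small multiple of $\eta$. In the rest of the layer, a zero outside $B_i$ makes the error in the expansion of part 2 at least $c\eta$ for some $c>0$. Such zeros occupy volume $o(\eta^3)/\eta^2=o(\eta)$. Let $M\to\infty$. The probability formula follows from (B.1). ∎

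## D. Proof of Theorem 4.1

Let a bar denote averaging over the segment $x+trv$, $|t|\le\frac12$. Put
$$\omega(x)=p(x+rv/2),\qquad\psi=\overline{f_\varepsilon-f_0},\qquad b=\overline F-F .$$
Then $\|\psi\|_2=O(\eta^{5/2})$, $\|\nabla\psi\|_2=O(\eta^{3/2})$ and $|b|=O(\eta^2)$. Since $G$ ignores signs and scale,
$$dG(\varepsilon,r)=\int\omega\,\Xi,\qquad\Xi=G(F+b+\nabla\psi)-G(F+b).$$

**Preliminary bounds.** Let $n(\xi)=|\xi|\min_{\lambda\in\Lambda}|\lambda\cdot\xi|$. When $n(\xi)>0$, every $\alpha\in\mathbb R^d$ satisfies
$$|G(\xi+\alpha)-G(\xi)|\le C\frac{|\alpha|}{|\xi|},\qquad|G(\xi+\alpha)-G(\xi)-\nabla G(\xi)\cdot\alpha|\le C\frac{|\alpha|^2}{n(\xi)}.\tag{D.1}$$
The first bound holds because $G$ is bounded, scale invariant and Lipschitz on the sphere. For the second, suppose $|\alpha|\le\frac14\min_\lambda|\lambda\cdot\xi|$. The segment from $\xi$ to $\xi+\alpha$ then crosses none of the hyperplanes, and the Hessian along it is $O(|\xi|^{-2})$. For larger $\alpha$, the first bound suffices.

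DATA-GEN gives $\operatorname{vol}\{|F|\le t,\ |\lambda\cdot F|\le s\}\le Cst^{d-1}$. For small $t$, use $F$ as a coordinate near each of its finitely many zeros. For other $t$, use the coarea formula. Fix a large $M$ and let $E=\{n(F)\le2M\eta\}$. Summing over dyadic values of $|F|$, and using $d\ge5$, we obtain for $0<t\le1$
$$\operatorname{vol}(E)\le CM\eta,\qquad\int_{E\cap\{|F|\le t\}}|F|^{-2}\le CM\eta t,\qquad\int|F|^{-4}<\infty.\tag{D.2}$$

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to zero on $[-1,1]$ and one outside $[-2,2]$. Set
$$\chi=\prod_{\lambda\in\Lambda}\chi_0\Big(\frac{|F|\,\lambda\cdot F}{M\eta}\Big).$$

**Away from the hypersurfaces.** By (D.1),
$$\Big|\int\omega\chi\,\Xi-\int\omega\chi\,\nabla G(F)\cdot\nabla\psi\Big|\le\frac{C\eta^2}{M}.$$
The divergence of $\omega\chi\nabla G(F)$ is bounded by $C|F|^{-2}+C\mathbf 1_E/(M\eta)$. By (D.2), its $L^2$ norm is at most $C+C(M\eta)^{-1/2}$. Integrating by parts gives
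$$\Big|\int\omega\chi\,\Xi\Big|\le\big(CM^{-1/2}+o(1)\big)\eta^2.\tag{D.3}$$
The remaining weight $1-\chi$ is supported in $E$.

**Near $K$.** Let $N$ be an open neighborhood of $K$ whose boundary meets each $\Sigma_\lambda$ in a null set. Note that $K$ contains the zeros of $F$. By (D.1) and Cauchy–Schwarz,
$$\int_{E\cap N}|\Xi|\le C\eta^{3/2}\Big(\int_{E\cap N}|F|^{-2}\Big)^{1/2}.$$
The last integral can be made an arbitrarily small multiple of $\eta$. First take $t$ small in (D.2). On $\{|F|>t\}$, use the coarea formula and shrink $N$ toward the null set $K$. This region thus contributes an arbitrarily small multiple of $\eta^2$.

**The remaining layers.** For small $\eta$, the set $E\setminus N$ lies in disjoint layers of width $O(\eta)$ around the $\Sigma_\lambda$, on which $|F|$ is bounded below. If $\lambda$ is not a coordinate vector, Theorem 3.1(2) gives $\nabla\psi=o(\eta^{3/2})$ in $L^2$ on its layer. That layer contributes $o(\eta^2)$.

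On the layer around $\Sigma_i$, put $h_i=\frac\theta2|v\cdot H_i|$ and
$$T_i(x,s)=\int_{-1/2}^{1/2}(s+2h_it)\,\mathbf 1_{|s+2h_it|<\tau_i}\,dt .$$
We have $F_i(x+trv)/\eta=F_i(x)/\eta+t\theta\,v\cdot H_i(x)+o(1)$. Averaging Theorem 3.1(2) therefore gives
$$\nabla\psi=-\eta\,[T_i]_i\,\frac{H_i}{H_{ii}}+o(\eta^{3/2})\quad\text{in }L^2\text{ on this layer}.$$

Near $F(x)$ with $x\in\Sigma_i\setminus K$, the index $G(\xi)$ is a smooth function of $|\xi_i|$ and the other coordinates. Since $|\xi_i|$ is the smallest entry, the derivative with respect to it is $-c_i$, where $c_i=(1-\frac1d+G(F))/|F|_1$. Up to an $L^1$ error $o(\eta^2)$, it follows that
$$\Xi=\eta\,\big[\,c_i\,(|s|-|s-T_i|)+k_iT_i\,\big]_i,$$
where $k_i(x)$ is bounded, continuous and independent of $s$.

The function $T_i$ is odd in $s$, so $k_iT_i$ integrates to zero. The function $s-T_i$ is a symmetric average of the odd nondecreasing function $s\mathbf 1_{|s|\ge\tau_i}$, so it is zero or has the sign of $s$. Hence
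$$\int(|s|-|s-T_i|)\,ds=\int\operatorname{sgn}(s)\,T_i\,ds=\int_{-\tau_i}^{\tau_i}|s|\min\Big(1,\frac{|s|}{h_i}\Big)ds=\Phi(\tau_i,h_i),$$
with the minimum read as one when $h_i=0$.

For large $M$, $\chi$ vanishes wherever $[T_i]_i\ne0$. By (B.1), this layer contributes
$$\eta^2\int_{\Sigma_i\setminus N}c_i\,\Phi(\tau_i,h_i)\,p\,dS_i+o(\eta^2).$$
Shrink $N$, and then let $M\to\infty$ in (D.3). This proves the expansion. The constant $\Gamma$ is finite because $1/|F|$ is integrable on $\Sigma_i$. It is positive because its integrand is positive almost everywhere on a nonempty hypersurface. ∎

## E. Proof of Theorem 5.1

Take $\alpha_1>\dots>\alpha_d>0$ and a large constant $k$, and put
$$f_0=\sum_j\alpha_j\cos2\pi x_j,\qquad p_-\propto\prod_je^{-k\cos2\pi x_j},\qquad p_+=p_-e^{f_0},\qquad u=(0,\tfrac14,\dots,\tfrac14).$$
We check DATA-GEN. The Hessian is diagonal, and $H_{jj}\ne0$ where $F_j=0$. If $H_{jj}=H_{ll}=0$ with $j\ne l$, then $|F_j|\ne|F_l|$. Finally, $F$ is analytic and finite-to-one, so preimages of subspaces of codimension two have dimension at most $d-2$.

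**An additive robust model.** Let $f_{j,\varepsilon},U_j,V_j,\gamma_j$ solve the one-dimensional problem for coordinate $j$, and put $f_\varepsilon(x)=\sum_jf_{j,\varepsilon}(x_j)$. Its maxima and minima over $\varepsilon$-cubes are $U=\sum_jU_j$ and $V=\sum_jV_j$. Up to normalization, the measure
$$\sigma(U(x))\bigotimes_j\frac{\gamma_j(dx_j,dx_j')}{\sigma(U_j(x_j))}$$
has marginals $p_-\sigma(U)$ and $p_+e^{-V}\sigma(V)=p_+\sigma(-V)$. It is supported on pairs with $|x-x'|_\infty\le2\varepsilon$ and $U(x)=V(x')$. This implies (A.1), so $f_\varepsilon$ is a minimizer by convexity. Its attributions are
$$\mathrm{IG}_j^{f_\varepsilon}(x,u)=f_{j,\varepsilon}(x_j)-f_{j,\varepsilon}(u_j).$$

**The change in attributions.** On the circle, $\sup|\phi|^2\le\|\phi\|_2^2+2\|\phi\|_2\|\phi'\|_2$. Lemmas B.1 and B.2 therefore give
$$f_{j,\varepsilon}(t)=\alpha_j\cos2\pi t+\eta^2[W_j]_j(t)+o(\eta^2)$$
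uniformly in $t$. The correction is uniformly $O(\eta^2)$, and it is $o(\eta^2)$ for each $t\notin\{0,\frac12\}$. For $j=1$ and $t=0$ it equals $-(c_0+o(1))\eta^2$ with $c_0>0$.

The natural attribution vector is
$$A(x)=\big(\alpha_1(\cos2\pi x_1-1),\ \alpha_2\cos2\pi x_2,\ \dots,\ \alpha_d\cos2\pi x_d\big).$$
For almost every $x$, adversarial training thus lowers $|A_1|$ by $(c_0+o(1))\eta^2$ and changes the other entries by $o(\eta^2)$. Since $d\ge3$, the function $1/|A|$ is integrable. By (D.1) and dominated convergence, the change in the average Gini index is
$$-c_0\,\eta^2\,\mathbb E\Big[\frac{\partial G}{\partial|A_1|}(A(x))\Big]+o(\eta^2).$$

Near $x_*=(\frac12,\dots,\frac12)$, the entry $|A_1|$ is strictly the largest and the other entries are nonzero. The derivative there is $(1-\frac1d-G(A))/|A|_1>0$. As $k\to\infty$, the density $p$ concentrates at $x_*$ and tends to zero uniformly outside any neighborhood of it. The expectation is therefore positive for large $k$, which proves the theorem. ∎
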